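\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dm}{\mathsf{d}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\val}{\mathsf{C}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Optimal Transport Operator Is Lipschitz at Almost Every Task:\\ Sharp In-Context Rates without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context optimal transport asks for one operator that reads samples from two distributions and returns the Brenier map between them. We study tasks on a $k$-dimensional manifold of positive reach in Wasserstein space, allowing singular targets and discontinuous maps. Without the manifold assumption, the solution operator is only $1/2$-H\"older in $L^1$. We prove that on the manifold it is \emph{Lipschitz at almost every task}, with a Lipschitz constant in weak $L^2$, and that for bounded supports it is $2/3$-H\"older at every task. Both exponents are sharp. For bounded supports and sources that move at bounded speed, we then learn from unpaired samples an $L$-Lipschitz operator with transport map error $O(s^{-1/2}+N^{-1/k}+L^{-1})$. Here $s$ is the prompt size and $N$ the number of pretraining tasks, each sampled sufficiently often. This scaling law is minimax optimal in the few-shot regime, with no logarithmic loss.
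\end{abstract}

\noindent\textbf{Keywords:} Optimal Transport; In-Context Operator Learning; Quantitative Stability; Minimax Rates.

\section{Introduction}
Optimal transport (OT) maps are often needed for a whole family of related pairs of distributions, and it is natural to train one model for the family \cite{amos,huang}. Cole, Wang, Chen, Lu and Lai \cite{cole} formulated this as in-context learning. A task is a pair $P=(\rho_0,\rho_1)$ of measures on $\R^d$, drawn from a $k$-dimensional \emph{task manifold} $\M$ of positive reach. After pretraining on $N$ tasks, the model receives $s$ samples from each measure of a new task and should return its Brenier map $T_P$.

The hope is that pretraining replaces the dimension $d$ by the dimension $k$. The nonparametric theorem of \cite{cole} leaves this open in two respects. Its bound contains $s^{-1/d}$ for large $d$, which is the rate of the empirical measure without pretraining. It also compares a penalized loss with its minimum over a class of Lipschitz operators, so it does not say that the learned map is close to $T_P$. Recovery of the map is proved there for Gaussians with commuting covariances.

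The obstacle is that the true solution operator $P\mapsto T_P$ is not Lipschitz. Targets in generative modeling may have several modes or lie on thin sets. Their Brenier maps can then jump, and in the worst case they depend on the target only in a H\"older fashion. An error $s^{-1/2}$ in locating the task would become an error $s^{-1/4}$ in the map.

We show that on a task manifold this loss almost never occurs. Along a geodesic of $\M$, positive reach lets us move mass with bounded acceleration. Carry the optimal plan of $P$ to the two neighbors of $P$ at distance $h$. Up to $O(h^2)$, the two resulting optimality gaps add up to a second difference of the optimal value. The optimal value is therefore semiconvex on $\M$, and a semiconvex function has second differences $O(h^2)$ at almost every point. Finally, a gap of order $h^2$ allows an $L^1$ error of order at most $h$.

\paragraph{Summary of main results}
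\begin{itemize}
\item The solution operator is Lipschitz in $L^1$ at almost every task, and its Lipschitz constant exceeds $\lambda$ on a fraction $O(\lambda^{-2})$ of the tasks. Both marginals may vary. For a Gaussian source, no condition on the targets is needed beyond the manifold assumption. For bounded supports the operator is also $2/3$-H\"older everywhere (Theorem \ref{thm:reg}).
\item An explicit operator in the Lipschitz class of \cite{cole}, built from $n$ unpaired samples of each training task, has map error $O(s^{-1/2}+N^{-1/k}+L^{-1}+n^{-1/d})$ for $d\ge5$. The ambient dimension enters only the exponent of $n$ (Theorem \ref{thm:upper}).
\item The exponents $2$ and $2/3$ cannot be improved (Theorem \ref{thm:sharp}). The rates in $s$, $N$ and $L$ are minimax optimal when $s\le N^{(d-1)/k}$ (Theorem \ref{thm:lower} and Corollary \ref{cor:law}).
\end{itemize}

\subsection{Related work}
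\paragraph{Stability of transport maps.}
For arbitrary bounded targets, Delalande and M\'erigot \cite{dm} bounded the $L^2$ distance between Brenier maps by $W_1^{1/6}$. This was improved to $W_1^{1/5}$ in \cite{cpp} and to the sharp $W_1^{1/4}$ by M\'erigot \cite{merigot}; see also \cite{ww1}. Letrouit conjectured a $W_2^{1/2}$ bound for uniform convex sources \cite{letrouit}. The sharp exponent turned out to be $1/3$ \cite{openai}, and the same holds for log-concave sources \cite{ww2}. Better estimates along curves of targets have required regularity: Gigli \cite{gigli} works near regular data, and Loeper \cite{loeper} shows that the time derivative of the map is a finite measure when densities and velocities are bounded. Loeper's theorem is the closest precursor of Theorem \ref{thm:reg}. Theorem \ref{thm:sharp} shows that such a bound cannot hold uniformly for singular targets, even under positive reach. Hamm et al.\ \cite{hamm} construct Wasserstein submanifolds from $C^1$ velocity fields and linearize the distance at a measure on the submanifold. We assume only an inequality between distances.

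\paragraph{Statistical aspects of optimal transport.}
Minimax rates for smooth maps go back to \cite{hr}. Dimension-free rates are available for a known parametric class of smooth potentials \cite{dnp}, and for a fixed number of nondegenerate atoms \cite{pdn}. Estimators for a single task without such structure are analyzed in \cite{cpp}. In our problem the family is unknown, and neither smoothness nor the number of atoms is controlled.

\paragraph{In-context learning and operator learning.}
Our setting is that of \cite{cole}. Later work includes universal approximation of measure-to-measure operators \cite{fnc}, generalization bounds through empirical measures whose exponents depend on the dimension of the data \cite{liu}, and in-context generation by diffusion transformers \cite{fu}. Our concern is the error in the Brenier map itself.

\subsection{Notation}
We write $B_R$ for the closed Euclidean ball of radius $R$ and $\|Z\|=(\E|Z|^2)^{1/2}$ for a random vector $Z$. For tasks $P=(\rho_0,\rho_1)$ and $P'=(\rho_0',\rho_1')$, put
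\[
W(P,P')^2=W_2(\rho_0,\rho_0')^2+W_2(\rho_1,\rho_1')^2,\qquad
\val(P)=\max_{X\sim\rho_0,\,Y\sim\rho_1}\E\ip XY .
\]
For a pair of functions $f=(f_0,f_1)$, put $Pf=\int f_0\,d\rho_0+\int f_1\,d\rho_1$. We use Kantorovich duality, Brenier's theorem and the gluing lemma as in \cite{villani}. The constants $c,C>0$ may change from line to line. They depend only on $d$, on the parameters $\tau,R,\kappa,\ell$ below, and on $\M$ as an abstract Riemannian manifold. They do not depend on how $\M$ is embedded.

\subsection{Organization}
Section \ref{sec:setup} gives the assumptions and Section \ref{sec:results} the results. Sections \ref{sec:reg}, \ref{sec:upper} and \ref{sec:lower} prove the regularity theorem, the upper bound and the lower bounds. Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{Problem setup}\label{sec:setup}
\subsection{Task manifolds}
A compact connected submanifold of Euclidean space has positive reach exactly when arcs exceed chords by at most a cubic term \cite{lytchak,blw}. This characterization makes sense in any metric space, and we take it as the meaning of the reach assumption in \cite{cole}.

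\begin{assum}[Positive reach]\label{a:reach}
The set $\M\subset\mathcal P_2(\R^d)\times\mathcal P_2(\R^d)$ is a smooth, compact, connected $k$-dimensional Riemannian manifold without boundary. For some $\tau>0$, its geodesic distance $\dm$ satisfies
\[
W^2\le\dm^2\le W^2+W^4/\tau^2\qquad\text{on }\M\times\M .
\]
\end{assum}
The task distribution $\mu$ is the normalized volume on $\M$. Examples are closed connected submanifolds of the nondegenerate Gaussians, of the translates of any measure, and of the configurations of distinct atoms with fixed weights.

\begin{assum}[Sources]\label{a:source}
One of the following holds for all tasks in $\M$.
\begin{enumerate}
\item[\rm(B)] Both measures are supported in $B_R$, and $\rho_0$ has a density with $\int_{\R^{d-1}}\sup_{x_i}\rho_0(x)\,dx_{-i}\le\kappa$ for each coordinate $i$.
\item[\rm(G)] $\rho_0=\mathcal N(0,I)$. In this case $R^2$ denotes a bound on all second moments, and $\kappa=1$.
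\end{enumerate}
\end{assum}
Uniformly bounded densities on $B_R$ satisfy (B). The source needs no lower bound and its support may be disconnected. In both cases $W^2\le 8R^2$, so $W\le\dm\le CW$.

Let $S_{P,P'}$ be the Brenier map from $\rho_0$ to $\rho_0'$. We compare the solutions of two tasks by
\[
D(P,P')=\int\big|T_P(x)-T_{P'}(S_{P,P'}(x))\big|\,\rho_0(dx).
\]
For a common source, $D(P,P')=\|T_P-T_{P'}\|_{L^1(\rho_0)}$. In general, the $W_1$ distance between the two optimal plans is at most $D+W$. The next assumption is used only in Theorem \ref{thm:upper}(b). It holds with $\ell=0$ when the source is fixed, as in all experiments of \cite{cole}.

\begin{assum}[Sources move at bounded speed]\label{a:speed}
For all $P,P'\in\M$, we have $|S_{P,P'}(x)-x|\le\ell\,W(P,P')$ for $\rho_0$-almost every $x$.
\end{assum}

\subsection{The in-context learning problem}
The training tasks $P_1,\dots,P_N$ are independent draws from $\mu$. The learner sees only the pairs $\hat P_i$ of empirical measures of $n$ independent samples from each marginal of $P_i$. It returns an operator $\hat\G$ in the class $\mathcal F_L$ of \cite{cole}, which consists of the operators with $|\G|\le R$ and
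\[
|\G(P;x)-\G(P';x')|\le L\big(|x-x'|+W_2(\rho_0,\rho_0')+W_2(\rho_1,\rho_1')\big).
\]
Here $1\le L\le\infty$, and $L=\infty$ imposes no Lipschitz constraint. For a test task $P$, the prompt $\hat P$ is the pair of empirical measures of $s$ fresh samples from each marginal. The transport map error is
\[
\cE(\hat\G;P)=\E\int|\hat\G(\hat P;x)-T_P(x)|\,\rho_0(dx),\qquad
\cE(\hat\G)=\int\cE(\hat\G;P)\,\mu(dP),
\]
where the expectation is over the training data and the prompt. In case (B), the squared $L^2$ error is at most $2R$ times this error.

\section{Main results}\label{sec:results}
\subsection{Regularity of the solution operator}
\begin{thm}[Lipschitz at almost every task]\label{thm:reg}
Let Assumptions \ref{a:reach} and \ref{a:source} hold.
\begin{enumerate}
\item[\rm(a)] There is a Borel function $g:\M\to[1,\infty]$ such that, for all distinct $P,P'\in\M$ and all $\lambda>0$,
\begin{equation}\label{eq:main}
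D(P,P')\le g(P)\,W(P,P'),\qquad \mu(g>\lambda)\le C\lambda^{-2}.
\end{equation}
In particular, $\int g\,d\mu\le C$.
\item[\rm(b)] In case {\rm(B)}, $D(P,P')\le C\,W(P,P')^{2/3}$ for all $P,P'\in\M$.
\end{enumerate}
\end{thm}
Only $g(P)$ appears in \eqref{eq:main}, so $P'$ may be any data-dependent estimate of $P$ in $\M$. For a given abstract manifold, the constant in (a) is polynomial in $d,R,\kappa$ and $1/\tau$.

For a fixed source in case (B), part (a) gives $\|T_P-T_{P'}\|_{L^2(\rho_0)}\le(2Rg(P))^{1/2}W(P,P')^{1/2}$. Thus square-root stability, which is false in general \cite{openai}, holds along $\M$ at almost every task. A Lipschitz bound in $L^p$ with $p>1$ is impossible: rotating two antipodal atoms by an angle $h$ makes the map from a disc jump on a set of mass of order $h$.

\begin{rmk}\label{rmk:gen}
Part (a) also holds for smooth generative models, which may have boundary or self-intersections. Fix the source, let $\Theta\subset\R^k$ be open, and let the target be the law of $Y_\theta$, where $\theta\mapsto Y_\theta\in L^2(\Omega;\R^d)$ has a locally Lipschitz derivative. Under Assumption \ref{a:source}, \eqref{eq:main} holds on each compact subset of $\Theta$, with Lebesgue measure, with $|\theta-\theta'|$ in place of $W$, and with $C$ depending on the subset and the model. To see this, couple $X$ optimally with $Y_\theta$ and use $(X,Y_{\theta\pm v})$ for $Z_{\pm h}$ in Section \ref{sec:ae}. The rest of that proof is local.
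\end{rmk}

\subsection{Transport map generalization error}
Let $r_n=n^{-1/d}$ if $d\ge5$, and $r_n=n^{-1/4}\sqrt{\log(en)}$ if $d\le4$. Put
\[
\epsilon=s^{-1/2}+N^{-1/k}+L^{-1}+r_n .
\]
\begin{thm}[In-context recovery of the map]\label{thm:upper}
Let Assumptions \ref{a:reach} and \ref{a:source}{\rm(B)} hold. The estimator $\hat\G$ of Section \ref{sec:est} belongs to $\mathcal F_L$ and satisfies the following.
\begin{enumerate}
\item[\rm(a)] $\cE(\hat\G;P)\le C\epsilon^{2/3}$ for every $P\in\M$.
\item[\rm(b)] Under Assumption \ref{a:speed}, $\cE(\hat\G;P)\le Cg(P)\,\epsilon$ for every $P\in\M$. Hence $\cE(\hat\G)\le C\epsilon$.
\end{enumerate}
\end{thm}
At test time, the operator averages finitely many learned features over the prompt and returns a softmax combination of stored maps. It solves no transport problem and updates no parameter.

\subsection{Lower bounds}
Let $d\ge2k+1$ and $Q=[-\frac12,\frac12]^d$. Let $\mathfrak T$ be the class of task manifolds that satisfy Assumption \ref{a:reach}, are isometric to the flat torus $\mathbb T^k=\R^k/\mathbb Z^k$, have the uniform law on $Q$ as their only source, and have targets supported in $B_R$. Here $\tau$ is a sufficiently small and $R$ a sufficiently large constant, depending on $d$ and $k$. Theorems \ref{thm:reg} and \ref{thm:upper} hold uniformly over $\mathfrak T$.

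\begin{thm}[Sharpness of the regularity]\label{thm:sharp}
For every large $\lambda$ there is $\M\in\mathfrak T$ on which any $g$ satisfying the first inequality in \eqref{eq:main} has $\mu(g>\lambda)\ge c\lambda^{-2}$. No bound $D\le CW^\alpha$ with $\alpha>2/3$ holds uniformly over $\mathfrak T$. Over all targets in $B_R$, with the same source, no such bound holds with $\alpha>1/2$.
\end{thm}

\begin{thm}[Minimax lower bound]\label{thm:lower}
Every estimator with values in $\mathcal F_L$ satisfies
\[
\sup_{\M\in\mathfrak T}\cE(\hat\G)\ge c\Big(s^{-1/2}+L^{-1}+\min\big\{s^{-1/(d-1)},\,N^{-1/k}+(Nn)^{-1/(d+k-1)}\big\}\Big).
\]
\end{thm}
Together, Theorems \ref{thm:upper} and \ref{thm:lower} give the scaling law.
\begin{cor}\label{cor:law}
If $s\le N^{(d-1)/k}$ and $r_n\le s^{-1/2}+N^{-1/k}+L^{-1}$, then
\[
\inf_{\hat\G}\sup_{\M\in\mathfrak T}\cE(\hat\G)\asymp s^{-1/2}+N^{-1/k}+L^{-1}.
\]
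\end{cor}
\begin{rmk}
The ambient dimension must be paid for during pretraining. For $d\ge5$, error $\epsilon$ from prompts of size $O(\epsilon^{-2})$ requires $Nn\ge c\epsilon^{-(d+k-1)}$ samples when $\epsilon$ is small. Our estimator uses $O(\epsilon^{-(d+k)})$. We do not close this gap of one power, and we do not determine the optimal dependence on $n$.
\end{rmk}

\section{Proof for the regularity theorem}\label{sec:reg}
We use two tools, both proved in Appendix \ref{app}. The first is an $L^1$ form of the principle that the duality gap controls the map error. We claim no novelty for it; see \cite{merigot,cpp,ww1}. Put $K=2d^2R\kappa$.

\begin{lem}\label{lem:gap}
Let $X\sim\rho_0$, where $\rho_0$ is a source as in Assumption \ref{a:source}. Let $\phi:\R^d\to\R$ be convex. Assume that $\phi$ is $R$-Lipschitz in case {\rm(B)}, and that $\|\nabla\phi(X)\|\le R$ in case {\rm(G)}.
\begin{enumerate}
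\item[\rm(a)] If $\E|Y|\le R$, then $(\E|Y-\nabla\phi(X)|)^2\le4K\,\E[\phi(X)+\phi^*(Y)-\ip XY]$.
\item[\rm(b)] In case {\rm(B)}, $\E\sup_{|u|\le r}|\nabla\phi(X+u)-\nabla\phi(X)|\le4Kr$, where the supremum is over points of differentiability.
\end{enumerate}
\end{lem}
Applied to the Brenier potential, (a) shows that every coupling $(X,Y)$ of a task $P\in\M$ satisfies
\begin{equation}\label{eq:gap}
(\E|Y-T_P(X)|)^2\le4K\big(\val(P)-\E\ip XY\big).
\end{equation}

Let $r_0$ be the smaller of $\tau/108$ and half the injectivity radius of $\M$. Throughout, $(P_t)_{t\in\R}$ denotes a unit-speed geodesic of $\M$; it is minimizing on $[-r_0,r_0]$. The second tool is a quantitative form of Alexandrov's theorem.

\begin{lem}\label{lem:max}
Let $F:\M\to\R$ be $A$-Lipschitz. Suppose that $F(P_h)+F(P_{-h})-2F(P_0)\ge-Ah^2$ for all geodesics and all $0<h\le r_0$. Then there is a Borel function $H:\M\to[0,\infty]$ with $\mu(H>\lambda)\le CA/\lambda$ such that, for the same geodesics and $h$,
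\[
F(P_h)+F(P_{-h})-2F(P_0)\le H(P_0)h^2 .
\]
\end{lem}

\subsection{Reach bounds the acceleration of mass}
Let $Z=(X,Y)$ be any coupling of the task $P_0$. A \emph{displacement} of $Z$ at time $t$ is a coupling $Z_t=(X_t,Y_t)$ of $P_t$ such that $(X,X_t)$ and $(Y,Y_t)$ are optimal couplings. By gluing, displacements at finitely many times exist on one probability space. Put $V_t=(Z_t-Z)/t$. Then $\|V_t\|=W(P_0,P_t)/|t|\le1$.

Assumption \ref{a:reach} gives $W^2\ge\dm^2-\dm^4/\tau^2$. For $0<a,b\le r_0$, it follows that
\begin{align*}
(a+b)^2-\frac{(a+b)^4}{\tau^2}&\le\|Z_a-Z_{-b}\|^2\\
&=(a+b)\big(a\|V_a\|^2+b\|V_{-b}\|^2\big)-ab\|V_a-V_{-b}\|^2
\le(a+b)^2-ab\|V_a-V_{-b}\|^2 .
\end{align*}
Therefore, however the displacements are glued,
\begin{equation}\label{eq:acc}
\|V_a-V_{-b}\|\le\frac{(a+b)^2}{\tau\sqrt{ab}},
\qquad\text{and in particular}\qquad
\|Z_h+Z_{-h}-2Z\|\le\frac{4h^2}\tau .
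\end{equation}

\subsection{Proof of Theorem \ref{thm:reg}(a)}\label{sec:ae}
Take $Z=(X,T_{P_0}(X))$ and $0<h\le r_0$. Write $q(Z)=\E\ip XY$ and define the gaps
\[
\Gamma_\pm=\val(P_{\pm h})-q(Z_{\pm h})\ge0 .
\]
Expanding the quadratic form $q$ gives
\begin{align*}
q(Z_h)+q(Z_{-h})-2q(Z)={}&\E\ip{X_h+X_{-h}-2X}{Y}+\E\ip{X}{Y_h+Y_{-h}-2Y}\\
&+q(Z_h-Z)+q(Z_{-h}-Z).
\end{align*}
We have $\|Z\|\le\sqrt2R$ and $|q(Z_{\pm h}-Z)|\le h^2/2$. By \eqref{eq:acc}, the right side is at most $Ah^2$ in absolute value, where $A=1+2R+6R/\tau$. Since $q(Z)=\val(P_0)$,
\begin{equation}\label{eq:key}
0\le\Gamma_++\Gamma_-\le\val(P_h)+\val(P_{-h})-2\val(P_0)+Ah^2 .
\end{equation}

By gluing and the Cauchy--Schwarz inequality, $|\val(P)-\val(P')|\le2R\,W(P,P')$. Together with \eqref{eq:key}, this shows that Lemma \ref{lem:max} applies to $F=\val$. Inserting its conclusion into \eqref{eq:key} gives $\Gamma_+\le(H(P_0)+A)h^2$. Now $X_h=S_{P_0,P_h}(X)$, so \eqref{eq:gap} for the task $P_h$ yields
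\[
D(P_0,P_h)\le\E|Y-Y_h|+\E|Y_h-T_{P_h}(X_h)|\le h+2h\sqrt{K(H(P_0)+A)} .
\]
This covers every task within distance $r_0$ of $P_0$. For the other tasks use $D\le2R$. Since $\dm\le CW$, the function $g=C(1+\sqrt H)$ satisfies \eqref{eq:main}. \qed

\subsection{Velocities are close to Lipschitz fields}
The next lemma is used for part (b) and again for learning.
\begin{lem}\label{lem:vel}
For each geodesic and each $0<r\le r_0$, there is a $(1/r)$-Lipschitz field $v(x,y)=(\nabla f_0(x),\nabla f_1(y))$ with the following property. For every coupling $Z$ of $P_0$, every $0<h\le r$ and every displacement $Z_h$,
\[
\|V_h-v(Z)\|\le27r/\tau .
\]
\end{lem}
\begin{proof}
If $b/2\le a\le b\le r_0$, then $(a+b)^2\le4b\sqrt{ab}$. Comparing both $V_a$ and $V_b$ with $V_{-b}$ in \eqref{eq:acc} gives $\|V_a-V_b\|\le8b/\tau$. Summing along $r,r/2,r/4,\dots$ down to $h$, we get $\|V_h-V_r\|\le16r/\tau$. Hence
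\begin{equation}\label{eq:chain}
\|V_h-V_{-r}\|\le20r/\tau .
\end{equation}

Let $\alpha_0$ and $\alpha_1$ be optimal convex potentials from the source and target of $P_{-r}$ to those of $P_r$. Put $\alpha(x,y)=\alpha_0(x)+\alpha_1(y)$. Duality and Assumption \ref{a:reach} give
\[
\E\big[\alpha(Z_{-r})+\alpha^*(Z_r)-\ip{Z_{-r}}{Z_r}\big]
=\tfrac12\big(\|Z_r-Z_{-r}\|^2-W(P_{-r},P_r)^2\big)\le8r^4/\tau^2 .
\]
Let $\prox=(I+\partial\alpha)^{-1}$. Carlier's inequality \cite{carlier} states that
\[
\alpha(p)+\alpha^*(p')-\ip p{p'}\ge|p-\prox(p+p')|^2 .
\]
(With $u=\prox(p+p')$, add $\alpha(p)\ge\alpha(u)+\ip{p+p'-u}{p-u}$ and $\alpha^*(p')\ge\ip u{p'}-\alpha(u)$.) Thus $\|Z_{-r}-\prox(Z_{-r}+Z_r)\|\le3r^2/\tau$. Since $\prox$ is $1$-Lipschitz, \eqref{eq:acc} gives $\|Z_{-r}-\prox(2Z)\|\le7r^2/\tau$.

Define $v(z)=(z-\prox(2z))/r$. Then $\|V_{-r}-v(Z)\|\le7r/\tau$, and \eqref{eq:chain} gives the stated bound. The field $v$ is $(1/r)$-Lipschitz because $2\prox-I$ is $1$-Lipschitz. It has the required form because $\prox$ is the gradient of $(\alpha+|\cdot|^2/2)^*$, which is a function of $x$ plus a function of $y$.
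\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}(b)}
We compare the two optimizers in both directions, as in perturbation theory under quadratic growth \cite{bs}. Since $D\le2R$, we may assume $0<h\le\min\{r_0,r_0^2/(2R)\}$. Let $Z=(X,Y)$ be optimal for $P_0$, with displacement $Z_h$. Put $\tilde Y_h=T_{P_h}(X_h)$. Couple it optimally with a variable $\tilde Y$ whose law is the target of $P_0$. Then $(X_h,\tilde Y_h)$ is a displacement of $(X,\tilde Y)$.

Let $e=\E|Y_h-\tilde Y_h|\le2R$. We have $D(P_0,P_h)\le h+e$, so we may assume $e>h$. Then $\E|Y-\tilde Y|\le e+2h\le3e$. Use \eqref{eq:gap} for $P_h$, the optimality of $Z$, and Lemma \ref{lem:vel} for both displacements. For $h\le r\le r_0$ this gives
\begin{align*}
\frac{e^2}{4K}&\le\E\ip{X_h}{\tilde Y_h-Y_h}+\E\ip X{Y-\tilde Y}\\
&=\E\ip{X_h-X}{\tilde Y_h-Y_h}+\E\ip X{(\tilde Y_h-\tilde Y)-(Y_h-Y)}\\
&\le h\sqrt{2Re}+Rh\Big(\frac{54r}\tau+\frac{3e}r\Big).
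\end{align*}
The choice $r=r_0\sqrt{e/(2R)}$ lies in $[h,r_0]$ and gives $e^2\le Ch\sqrt e$. Hence $e\le Ch^{2/3}$. \qed

\section{Proof for the generalization bound}\label{sec:upper}
In this section case (B) holds.

\subsection{Finitely many averages identify the task}
Let $\cH$ be the compact set of pairs $f=(f_0,f_1)$ of $C^1$ functions on $B_R$ such that $f_l(0)=0$, $|\nabla f_l|\le1$ and $\nabla f_l$ is $1$-Lipschitz. We extend them to $\R^d$ by composing with the projection onto $B_R$. The Zolotarev-type metric
\[
\z(P,P')=\max_{f\in\cH}(Pf-P'f)
\]
on tasks supported in $B_R$ satisfies $\z\le2W$. The next lemma turns an additive approximation of $\z$, at one fixed accuracy, into a bi-Lipschitz embedding at all scales.

\begin{lem}\label{lem:feat}
There are $c,\eta>0$ with the following property. For a finite set $\cH_0\subset\cH$, put $\z_0(P,P')=\max_{f\in\cH_0}|Pf-P'f|$. If $\z_0\ge\z-16\eta$ on $\M\times\M$, then $\z_0\ge c\,\dm$ on $\M\times\M$.
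\end{lem}
\begin{proof}
We first show that $\z\ge c_1\dm$ for a constant $c_1>0$. Let $0<h\le r_0/2$, and take $v$ and $f$ from Lemma \ref{lem:vel} with $r=r_0$. Then $\|V_h-v(Z)\|\le1/4$ and $\|V_h\|^2\ge1-h^2/\tau^2\ge3/4$. Taylor's formula gives
\[
P_hf-P_0f\ge h\,\E\ip{v(Z)}{V_h}-\frac{h^2}{2r_0}\ge\frac h4 .
\]
Since $\|v(Z)\|\le2$, we have $|\nabla f_l|\le2+2R/r_0$ on $B_R$. So a fixed multiple of $f-f(0)$ lies in $\cH$, which proves the claim when $\dm\le r_0/2$. If $\dm>r_0/2$, then $W\ge c$. As $\z$ is a continuous metric on the compact space $(\mathcal P(B_R)^2,W)$, it is then bounded below too.

Now let $f\in\cH$ and $F(t)=P_tf$. By Taylor's formula and \eqref{eq:acc}, for $h\le r_0$,
\[
|F(t+h)+F(t-h)-2F(t)|\le C_1h^2,\qquad C_1=1+6/\tau .
\]
Hence $F$ has a $C_1$-Lipschitz derivative. Put $r_1=\min\{r_0,c_1/(4C_1)\}$ and $\eta=c_1r_1/64$. For pairs with $\dm\ge r_1$, the hypothesis gives $\z_0\ge3c_1\dm/4$. For a pair $P_0,P_h$ with $h<r_1$, choose $f\in\cH_0$ with $|F(r_1)-F(0)|\ge3c_1r_1/4$. Then $|F'|\ge c_1/2$ on all of $[0,r_1]$, and so $|F(h)-F(0)|\ge c_1h/2$.
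\end{proof}

\subsection{The estimator}\label{sec:est}
If $\epsilon>1$, return zero. Otherwise put $\beta=2dR\epsilon$, and use the first $J=\lceil\epsilon^{-k}\rceil\le N$ training tasks. All choices below are made measurably.

\emph{Features.} Choose a maximal set $I\subset\{1,\dots,J\}$ such that $\z(\hat P_i,\hat P_j)>\eta$ for distinct $i,j\in I$. For each $(i,j)\in I^2$, take an element of $\cH$ attaining $\z(\hat P_i,\hat P_j)$. These elements form $\cH_0$ and define $\z_0$.

\emph{Stored maps.} Every task supported in $B_R$ has an optimal dual pair $(\phi,\psi)$ of convex $R$-Lipschitz functions with $\phi(x)+\psi(y)\ge\ip xy$ on $\R^d\times B_R$. It is obtained from any optimal pair by two Legendre transforms over $B_R$. Let $(\hat\phi_i,\hat\psi_i)$ be such a pair for $\hat P_i$. Let $\hat T_i(x)$ be the average of $\nabla\hat\phi_i$ over $x+B_\beta$.

\emph{Prediction.} Define
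\[
\hat\G(P;x)=\sum_{i=1}^Jw_i(P)\,\hat T_i(x),\qquad
w_i(P)=\frac{\exp(-\z_0(P,\hat P_i)/\beta)}{\sum_{j=1}^J\exp(-\z_0(P,\hat P_j)/\beta)} .
\]
Each $\hat T_i$ is bounded by $R$ and is $(dR/\beta)$-Lipschitz. The features are $1$-Lipschitz, and softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Therefore $\hat\G\in\mathcal F_{1/\epsilon}\subset\mathcal F_L$.

\subsection{Proof of Theorem \ref{thm:upper}}
\paragraph{I: The training samples.}
Let $\zeta_i$ be the supremum of $|\hat P_if-P_if|$ over pairs of convex $1$-Lipschitz functions on $B_R$, and let $\zeta=\max_{i\le J}\zeta_i$. Bronshtein's entropy bound and Dudley's integral give $\E[\zeta_i\mid P_i]\le Cr_n^2$; see \cite{bron,chizat}. Changing one sample changes $\zeta_i$ by at most $2R/n$. Since $\log J\le C\log(en)$, McDiarmid's inequality, applied conditionally on the tasks, gives
\[
\E\zeta\le Cr_n^2+C\sqrt{\log(eJ)/n}\le Cr_n^2 .
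\]
For $f\in\cH$, the functions $f_l+|\cdot|^2/2$ are convex on $B_R$. Hence $\z(\hat P_i,P_i)\le C\zeta$.

Let $(\phi_i,\psi_i)$ be an optimal pair for $P_i$. We have $\hat P_i(\hat\phi_i,\hat\psi_i)\le\hat P_i(\phi_i,\psi_i)$, and so $P_i(\hat\phi_i,\hat\psi_i)-\val(P_i)\le2R\zeta$. Moreover $\hat\phi_i^*\le\hat\psi_i$ on $B_R$. Lemma \ref{lem:gap}(a), applied to $\hat\phi_i$ and the optimal coupling of $P_i=(\rho_0^i,\rho_1^i)$, gives
\begin{equation}\label{eq:single}
\|\nabla\hat\phi_i-T_{P_i}\|_{L^1(\rho_0^i)}\le\sqrt{8KR\zeta}\qquad(i\le J).
\end{equation}

\paragraph{II: The features.}
Let $\Omega_0$ be the event that $P_1,\dots,P_J$ are $\eta$-dense in $(\M,\dm)$ and that $\z(\hat P_i,P_i)\le\eta/4$ for all $i\le J$. A finite cover of $\M$ and Markov's inequality give
\[
\mathbb P(\Omega_0^c)\le Ce^{-cJ}+Cr_n^2\le C\epsilon .
\]
On $\Omega_0$, the tasks $P_i$ with $i\in I$ are $\eta/4$-separated in $\dm$, so $|\cH_0|\le C$. Also, every task in $\M$ is within $\z$-distance $4\eta$ of some $\hat P_i$ with $i\in I$. If $i$ and $j$ serve $P$ and $P'$ in this way, then
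\[
\z_0(P,P')\ge\z(\hat P_i,\hat P_j)-8\eta\ge\z(P,P')-16\eta .
\]
Lemma \ref{lem:feat} now gives $\z_0\ge c\,\dm$ on $\Omega_0$.

\paragraph{III: The prompt.}
Fix $P\in\M$. Write $h_i=\dm(P,P_i)$, $\Delta_i=\z_0(\hat P,\hat P_i)$, $w_i=w_i(\hat P)$ and
\[
\xi=\z_0(\hat P,P)+\max_{i\le J}\z(\hat P_i,P_i).
\]
The prompt is independent of $\cH_0$, which has bounded size on $\Omega_0$. Hence $\E[\xi1_{\Omega_0}]\le C(s^{-1/2}+r_n^2)\le C\epsilon$. On $\Omega_0$ we have $ch_i-\xi\le\Delta_i\le2h_i+\xi$. By Jensen's inequality,
\[
\exp\Big(\sum_i\frac{w_i\Delta_i}{2\beta}\Big)\le\sum_iw_ie^{\Delta_i/(2\beta)}\le e^{\min_i\Delta_i/\beta}\sum_ie^{-\Delta_i/(2\beta)} .
\]
Consequently, on $\Omega_0$,
\[
c\sum_iw_ih_i\le4\min_ih_i+4\xi+2\beta\log\Big(1+\sum_ie^{-ch_i/(2\beta)}\Big).
\]
Balls of radius $r\le\operatorname{diam}\M$ have $\mu$-measure comparable to $r^k$. Therefore $\E\min_ih_i\le CJ^{-1/k}$ and $\E\sum_ie^{-ch_i/(2\beta)}\le CJ\beta^k\le C$. We conclude that
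\begin{equation}\label{eq:locate}
\E\Big[1_{\Omega_0}\sum_iw_ih_i\Big]\le C\epsilon .
\end{equation}

\paragraph{IV: The map.}
Condition on the data. Let $X\sim\rho_0$ and $X'=S_{P,P_i}(X)$. Lemma \ref{lem:gap}(b), with base point $X'$, gives for every $r\ge0$
\[
\E|\hat T_i(X)-\nabla\hat\phi_i(X')|\le4K(\beta+r)+2R\,\mathbb P(|X-X'|>r).
\]
Combining this with \eqref{eq:single} and the definition of $D$,
\[
\|\hat T_i-T_P\|_{L^1(\rho_0)}\le4K(\beta+r)+2R\,\mathbb P(|X-X'|>r)+\sqrt{8KR\zeta}+D(P,P_i).
\]
For (a), take $r=h_i^{2/3}$. Chebyshev's inequality and Theorem \ref{thm:reg}(b) bound the right side by $C(\epsilon+\sqrt\zeta+h_i^{2/3})$. For (b), take $r=\ell h_i$. The probability vanishes, and Theorem \ref{thm:reg}(a) gives the bound $C(\epsilon+\sqrt\zeta+g(P)h_i)$.

Average these bounds with the weights $w_i$. Then use \eqref{eq:locate}, Jensen's inequality and $\E\sqrt\zeta\le Cr_n$. The event $\Omega_0^c$ contributes at most $2R\,\mathbb P(\Omega_0^c)\le C\epsilon$. \qed

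\section{Proof for the lower bounds}\label{sec:lower}
\subsection{Targets with explicit Brenier maps}
We tilt cells of a piecewise affine potential while keeping their masses fixed. The three-atom example of \cite{openai} tilts one cell in this way. We need many cells that can be tilted independently.

Put $m=d-1$ and $p=2^{-m}$, and write $x=(x',z)\in\R^m\times\R$. Let $q$ be a positive integer and $a=1/q$. Divide $Q$ into $q^m$ columns $Q_j=\{x\in Q:|x'-c_j|_\infty\le a/2\}$. For heights $t=(t_j)$ and a shift $v\in\R^m$, define
\[
\nu_{v,t}=a^m\sum_j\Big(p\,\delta_{(c_j+v,\,t_j)}+\frac{1-p}{2m}\sum_{l=1}^m\sum_\pm\delta_{(c_j+v\pm ae_l/3,\,0)}\Big).
\]
We call the first atom in each summand \emph{central}. Let $T_{v,t}$ be the Brenier map from the uniform law on $Q$ to $\nu_{v,t}$. Note that $T_{v,t}=T_{0,t}+(v,0)$.

\begin{lem}\label{lem:gadget}
\begin{enumerate}
\item[\rm(a)] If all heights lie in $[-a/6,a/6]$, then $W_2(\nu_{v,t},\nu_{v',t'})^2=|v-v'|^2+pa^m|t-t'|^2$.
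\item[\rm(b)] If all heights lie in $[-a^2/12,a^2/12]$ and $t_j'=-t_j$, then
$\int_{Q_j}|T_{v,t}-T_{v,t'}|\,dx\ge4^{1-m}a^{m-1}|t_j|$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The horizontal positions of distinct atoms are at least $a/3$ apart. For $v=v'$, matching corresponding atoms therefore sends each atom to a nearest point and is optimal. The means of $\nu_{0,t}$ and $\nu_{0,t'}$ differ only vertically, so the shifts add exactly $|v-v'|^2$.

(b) Take $v=0$ and put $\gamma_j=3t_j/a^2\in[-\frac14,\frac14]$. There is a unique $b_j\in[\frac18,\frac14]$ with $\int_{-1/2}^{1/2}(b_j+\gamma_jz)^m\,dz=4^{-m}$. It depends only on $|t_j|$, and $0\le b_j+\gamma_jz\le3/8$ on $Q$. Define the convex functions
\[
\phi_j(x)=\ip{c_j}{x'}-\frac{|c_j|^2}2+\frac a3\max\big\{|x'-c_j|_\infty,\ a(b_j+\gamma_jz)\big\}.
\]

We claim that $\max_i\phi_i=\phi_j$ on $Q_j$. Fix $x\in Q_j$ and $i\ne j$, and let $u_l=|x_l-c_{j,l}|$ and $u_l'=|x_l-c_{i,l}|$. Since $|u'|_\infty\ge a/2$, the first entry attains the maximum in $\phi_i(x)$. For each $l$ we have $u_l'\ge u_l$, and $u_l'+u_l\ge a$ unless $u_l'=u_l$. Choosing $l$ to maximize $u_l'$ gives
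\[
\phi_j(x)-\phi_i(x)\ge\frac{|u'|^2-|u|^2}2-\frac a3\big(|u'|_\infty-|u|_\infty\big)\ge\Big(\frac a2-\frac a3\Big)(u_l'-u_l)\ge0,
\]
which proves the claim.

The gradient of $\max_i\phi_i$ equals $(c_j,t_j)$ on the cell $\{|x'-c_j|_\infty<a(b_j+\gamma_jz)\}$, whose volume is $pa^m$. By symmetry, the rest of $Q_j$ is divided equally among the $2m$ other atoms. So this gradient is $T_{0,t}$. Changing the sign of $t_j$ changes the central cell by a set of volume
\[
(2a)^m\int_{-1/2}^{1/2}\big|(b_j+\gamma_jz)^m-(b_j-\gamma_jz)^m\big|\,dz\ge(2a)^mb_j^{m-1}\frac{|\gamma_j|}2\ge4^{1-m}a^m|\gamma_j| .
\]
On that set the two maps differ by at least $a/3$.
\end{proof}

We verify Assumption \ref{a:reach} by the following criterion. Suppose that tasks $P_\theta$, $\theta\in\mathbb T^k$, satisfy $W(P_\theta,P_{\theta'})=|F(\theta)-F(\theta')|\ge c\,\dm(\theta,\theta')$. Suppose also that $F$ is an isometric immersion into a Euclidean space with $C$-Lipschitz differential. Along a minimizing geodesic of length $h$,
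\begin{equation}\label{eq:torus}
h^2\ge W^2=\int_0^h\!\!\int_0^h\Big(1-\tfrac12|\dot F(r)-\dot F(r')|^2\Big)dr\,dr'\ge h^2-C^2h^4\ge h^2-C^2c^{-4}W^4 .
\end{equation}
Thus Assumption \ref{a:reach} holds with $\tau=c^2/C$. For targets $\nu_{v(\theta),t(\theta)}$, Lemma \ref{lem:gadget}(a) allows us to take $F=(v,\sqrt{pa^m}\,t)$. The shifts will be built from the isometric immersion
\[
v_0(\theta)=\frac1{2\pi}\big(e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_k}\big)\in\mathbb C^k\subset\R^m,
\]
which satisfies $|v_0(\theta)-v_0(\theta')|\ge(2/\pi)\,\dm(\theta,\theta')$.

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $q$ be a large perfect square, and give every column the height $t(\theta_1)=\frac a6\sin(2\pi\sqrt q\,\theta_1)$. Then $p\dot t^2\le1/2$ and $|\ddot t|\le7$. Put
\[
\vartheta(\theta_1)=\int_0^{\theta_1}\sqrt{1-p\dot t^2},\qquad\omega=\vartheta(1).
\]
Obtain $v$ from $v_0$ by replacing its first coordinate with $\frac\omega{2\pi}e^{2\pi i\vartheta(\theta_1)/\omega}$. Then $F$ is an isometric immersion, and the hypotheses of \eqref{eq:torus} hold uniformly in $q$. So these tasks form a manifold in $\mathfrak T$.

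The set $\{\theta_1:|t(\theta_1)|\le a^2/12\}$ has measure at least $a/\pi$. It consists of intervals of length at most $Ca^{3/2}$. If $\theta_1$ lies in one of them, moving it to the two endpoints gives tasks $P^\pm$ with heights $\pm a^2/12$. We sum Lemma \ref{lem:gadget}(b) over the columns and subtract the change in $v$:
\[
D(P^+,P^-)\ge4^{1-m}a/12-Ca^{3/2}\ge ca,\qquad W(P_\theta,P^\pm)\le Ca^{3/2}.
\]
This rules out every exponent above $2/3$. Here $D$ is an $L^1$ distance, so the triangle inequality also gives $g(P_\theta)\ge ca^{-1/2}$ on a set of measure at least $a/\pi$. Choosing $q$ comparable to a large multiple of $\lambda^2$ proves the first claim.

For the last claim, take $v=0$ and compare the constant heights $\pm a^2/12$. Lemma \ref{lem:gadget} gives $W\le a^2$ and $D\ge ca$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
It suffices to obtain each of the three terms separately.

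\paragraph{I: The prompt size.}
Let the targets be the translates by $v_0(\theta)$ of a density whose square root is smooth and compactly supported. By \eqref{eq:torus}, they form a manifold in $\mathfrak T$. The targets at $\theta$ and $\theta+he_1$ have squared Hellinger distance $O(h^2)$. For $h=cs^{-1/2}$, the laws of their prompts are therefore at total variation distance at most $1/2$. Their maps differ by a constant vector of length at least $2h/\pi$, and the training data are independent of the test task. Hence the two errors sum to at least $h/\pi$. Integrating over $\theta$ gives $\cE\ge cs^{-1/2}$.

\paragraph{II: The Lipschitz constant.}
Let $L<\infty$, and translate $\frac12(\delta_{-e_1/2}+\delta_{e_1/2})$ by $v_0(\theta)$. Each map jumps by $e_1$ across $\{x_1=0\}$. For $x_1>0$, the errors of an $L$-Lipschitz map at $x$ and at its mirror image sum to at least $1-2Lx_1$. Integrating over $0<x_1<1/(2L)$ gives $\cE\ge1/(4L)$.

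\paragraph{III: The pretraining data.}
Let $q$ be the least multiple of $3$ such that $q^m\ge s$ and at least one of $q^k\ge4N$ and $q^{m+k}\ge Nn$ holds. Then $a=1/q$ is comparable to the minimum in the theorem.

Assign offsets $o_j\in\{0,\frac13,\frac23\}^k$ to the columns, using each offset equally often. Let $\chi(\theta)=\prod_l\sin^2(\pi\theta_l)$ and $\iota_j(\theta)=\lfloor q\theta+o_j\rfloor\in(\mathbb Z/q\mathbb Z)^k$. For signs $\sigma_{j,\iota}\in\{\pm1\}$, put
\[
t_j(\theta)=\frac{a^2}{12}\,\sigma_{j,\iota_j(\theta)}\,\chi(q\theta+o_j).
\]
Both $\chi$ and $\nabla\chi$ vanish where the index changes. So $\nabla t_j$ is $C$-Lipschitz, uniformly in $q$ and in the signs.

The entries of $\nabla\chi\nabla\chi^T$ are trigonometric polynomials of degree at most two in each variable. Their average over the offsets therefore equals their mean over the torus. By symmetry, that mean is a multiple of the identity. Hence
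\[
pa^m\sum_j\nabla t_j\nabla t_j^T=c_2a^2I,\qquad c_2=\frac p{144}\int_{\mathbb T^k}(\partial_1\chi)^2<\frac12 .
\]
With $v=\sqrt{1-c_2a^2}\,v_0$, the map $F$ is an isometric immersion. By \eqref{eq:torus}, every choice of signs gives a manifold in $\mathfrak T$, and $\mu$ is always the uniform law in $\theta$.

Now draw the signs independently and uniformly. Generate each target sample by first drawing the label of its atom. The labels are independent of the task parameters and of the signs. Given the test parameter $\theta$, call column $j$ \emph{exposed} if its central atom is drawn in the prompt, or in a training task whose parameter $\theta'$ has $\iota_j(\theta')=\iota_j(\theta)$. This event does not involve the signs. Since $p\le1/4$, its conditional probability is at most
\[
spa^m+Na^k\min\{1,npa^m\}\le1/2 .
\]
If $j$ is not exposed, flipping $\sigma_{j,\iota_j(\theta)}$ leaves all the data unchanged and replaces $t_j(\theta)$ by $-t_j(\theta)$. By Lemma \ref{lem:gadget}(b), the error on $Q_j$, averaged over this sign, is then at least $\frac124^{1-m}a^{m-1}|t_j(\theta)|$. Since $\int|t_j|\,d\theta=2^{-k}a^2/12$, summing over the $a^{-m}$ columns gives $\E_\sigma\,\cE(\hat\G)\ge ca$. \qed

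\section{Conclusion}
Positive reach of the task manifold has two consequences. Finitely many sample averages locate a task at the parametric rate, and at almost every task the Brenier map inherits this accuracy. Together they give a sharp in-context scaling law that needs no smoothness of the targets or of the maps.

Three questions remain. The optimal trade-off between the number of training tasks and their sample size is open. We do not know whether Assumption \ref{a:speed} can be dropped from Theorem \ref{thm:upper}(b). Finally, our estimator is an explicit construction, and we have not shown that a transformer trained on the penalized loss of \cite{cole} attains the same rate.

\begin{thebibliography}{99}\small
\bibitem{amos} B.~Amos, S.~Cohen, G.~Luise and I.~Redko. Meta optimal transport. \emph{ICML}, 2023.
\bibitem{blw} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
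\bibitem{bs} J.~F.~Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{bron} E.~M.~Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{carlier} G.~Carlier. Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{cpp} E.~Cazelles, E.~Pauwels and L.~Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.
\bibitem{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem{cole} F.~Cole, D.~Wang, Y.~Chen, Y.~Lu and R.~Lai. In-context operator learning on the space of probability measures. arXiv:2601.09979.
\bibitem{dm} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 2023.
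\bibitem{dnp} V.~Divol, J.~Niles-Weed and A.-A.~Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722.
\bibitem{fu} G.~Fu, T.~Wakayama, R.~Kawata, A.~Nitanda, W.~S.~Lee and T.~Suzuki. Diffusion transformers are provably optimal in-context generators. arXiv:2610.05333.
\bibitem{fnc} T.~Furuya, N.~H.~Nelsen and F.~Cole. Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483.
\bibitem{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54, 2011.
\bibitem{hamm} K.~Hamm, C.~Moosm\"uller, B.~Schmitzer and M.~Thorpe. Manifold learning in Wasserstein space. arXiv:2311.08549.
\bibitem{huang} H.~Huang and R.~Lai. Unsupervised solution operator learning for mean-field games via sampling-invariant parametrizations. Preprint, 2024.
\bibitem{hr} J.-C.~H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49, 2021.
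\bibitem{letrouit} C.~Letrouit. Unstable optimal transport maps. arXiv:2510.13265. The conjecture is cited as quoted in \cite{openai}.
\bibitem{liu} C.~Liu, C.~Xie, F.~Tan, Y.~Zeng and L.~Zhu. A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081.
\bibitem{loeper} G.~Loeper. On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations} 22, 2005.
\bibitem{lytchak} A.~Lytchak. Almost convex subsets. \emph{Geom. Dedicata} 115, 2005.
\bibitem{merigot} Q.~M\'erigot. Preprint on sharp stability of Brenier maps, 2026. Cited as reported in \cite{openai,ww1}.
\bibitem{openai} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
\bibitem{pdn} A.-A.~Pooladian, V.~Divol and J.~Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. \emph{ICML}, 2023.
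\bibitem{villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{ww1} S.~Wang and X.~Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640.
\bibitem{ww2} S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534.
\end{thebibliography}

\appendix
\section{Auxiliary lemmas}\label{app}
\begin{proof}[Proof of Lemma \ref{lem:gap}]
We first show that
\begin{equation}\label{eq:second}
\E[\phi(X+te_i)+\phi(X-te_i)-2\phi(X)]\le2R\kappa t^2
\end{equation}
for all $t>0$ in case (B), and for $0<t\le1$ in case (G). The second difference of a convex $R$-Lipschitz function on a line is nonnegative and has integral at most $2Rt^2$. Fubini's theorem then proves case (B). In case (G), the left side equals
\[
\int_0^t\E\big[\partial_i\phi(X)\,2e^{-u^2/2}\sinh(uX_i)\big]\,du .
\]
By the Cauchy--Schwarz inequality, the integrand is at most $2R\sqrt{\sinh(u^2)}\le4Ru$. This proves \eqref{eq:second}.

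At a point $x$ of differentiability, put
\[
b_x(u)=\phi(x+u)-\phi(x)-\ip u{\nabla\phi(x)},\qquad M_r(x)=\max_{|u|\le r}b_x(u).
\]
The function $b_x$ is convex and nonnegative, and $B_r$ lies in the convex hull of the points $\pm\sqrt d\,re_i$. Thus $M_r(x)\le\sum_{i,\pm}b_x(\pm\sqrt d\,re_i)$. By \eqref{eq:second}, $\E M_r(X)\le Kr^2$, provided that $r\le d^{-1/2}$ in case (G).

For (a), the inequality $\phi^*(y)\ge\ip{x+u}y-\phi(x+u)$ gives
\[
\phi(x)+\phi^*(y)-\ip xy\ge r|y-\nabla\phi(x)|-M_r(x),
\]
on taking $u$ of length $r$ in the direction of $y-\nabla\phi(x)$. Take expectations and choose $r=\E|Y-\nabla\phi(X)|/(2K)$. This choice is admissible in case (G), where it is at most $1/(2d^2)$.

For (b), let $|u|\le r$. Moving a distance $r$ from $u$ in the direction of $\nabla b_x(u)$ shows that $r|\nabla\phi(x+u)-\nabla\phi(x)|\le M_{2r}(x)$. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
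Cover $\M$ by finitely many coordinate unit balls $B_1$ such that each chart extends past $B_4$. In coordinates, $\exp_x(\pm u)=x\pm u+O(|u|^2)$ uniformly on $B_3$. Since $F$ is Lipschitz, its geodesic and Euclidean second differences agree up to $O(A|u|^2)$ for small $u$. Consequently $\tilde F=F+CA|x|^2$ is convex and $CA$-Lipschitz on $B_3$. Its distributional Laplacian is then a nonnegative measure with $\Delta\tilde F(B_2)\le CA$. For $x\in B_1$ define
\[
H_0(x)=\sup_{0<r\le1}\frac{\Delta\tilde F(x+B_r)}{|B_r|}.
\]
The Hardy--Littlewood maximal inequality gives $|\{x\in B_1:H_0(x)>\lambda\}|\le CA/\lambda$.

For $r\le1$, the mean of $\tilde F-\tilde F(x)$ over the sphere $x+\partial B_r$ equals
\[
\int_0^r\frac{\Delta\tilde F(x+B_t)}{|\partial B_t|}\,dt\le\frac{r^2}{2k}H_0(x).
\]
The function $b(u)=\tilde F(x+u)+\tilde F(x-u)-2\tilde F(x)$ is convex and nonnegative. If $|u|=r\le1/2$, then $b(u)$ is at most the mean of $b$ over $u+B_r$. That mean is at most $2^k$ times the mean over $B_{2r}$. Hence $b(u)\le CH_0(x)|u|^2$.

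Small geodesic second differences of $F$ are therefore at most $C(A+H_0(x))h^2$. For $h$ above a fixed threshold, the Lipschitz property gives the bound $CAh^2$. Take $H=C(A+H_0)$, using at each point the first coordinate ball that contains it.
\end{proof}

\end{document}
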